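\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\poi}{\mathrm{poi}}
\newcommand{\bin}{\mathrm{bin}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\tS}{\widetilde{S}}
\newcommand{\ed}{\stackrel{\mathrm{def}}{=}}

\title{Universal Compression across Block Lengths:\\
Attainable Redundancies and the Limits of Poisson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson sampling replaces the block length by a random one, so its accuracy depends on how redundancy can vary with the length. Let $R_n$ be the worst-case redundancy, assumed finite, of $n$ independent samples from a class of distributions over a countable alphabet. We show that over any finite range of lengths, up to arbitrarily small error, the \emph{only} constraints are that $R_n$ is non-decreasing and $R_n/n$ is non-increasing. Every unbounded sublinear sequence of this kind is, to first order, the redundancy of one class. If it grows faster than $\ln n$ and slower than $\sqrt n$, one class matches it to within any $\epsilon>0$ at \emph{all} lengths. A lower bound on the curvature of $R_n$ shows that $\sqrt n$ cannot be improved.

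As an application, we find the best possible bounds on Poisson redundancy in terms of $R_n$. The one-bit loss in the upper bound of Acharya, Jafarpour, Orlitsky and Suresh~\cite{AJOS14} is optimal. Their lower bound, which uses a Poisson mean of about $n-3\sqrt{nR_n}$, is false as stated. Over all classes with $R_n\le n/2$ nats, the largest valid mean is $(1/e+o(1))n$. Their bound does hold with one extra bit, which is enough for its applications to envelope classes.
\end{abstract}

\section{Introduction}

A universal code describes data whose distribution is known only to lie in a class $\cP$. Identify a code with a distribution $Q$ that spends $\ln(1/Q(x))$ nats on the outcome $x$. We use nats unless stated otherwise, so one bit is $\ln 2$. All alphabets are countable and all classes are non-empty. The \emph{worst-case redundancy} of $\cP$ is
\[
\hat R(\cP)\ed\inf_Q\sup_{P\in\cP}\sup_x\ln\frac{P(x)}{Q(x)}.
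\]
Shtarkov~\cite{Sht87} showed that $\hat R(\cP)=\ln S(\cP)$, where
\[
S(\cP)\ed\sum_x\hat P(x)
\qquad\text{and}\qquad
\hat P(x)\ed\sup_{P\in\cP}P(x).
\]
Let $\cP^n$ be the class obtained by drawing $n$ independent samples from a member of $\cP$. When the class is clear, we write
\[
S_n\ed S(\cP^n),\qquad R_n\ed\ln S_n,\qquad S_0\ed 1.
\]
We call $\cP$ \emph{summable} if $S_1<\infty$. Equivalently, $\cP$ is contained in an \emph{envelope class} $\{P:P(x)\le f(x)\text{ for all }x\}$ with $\sum_xf(x)<\infty$. These are exactly the classes whose redundancies $R_n$ are finite~\cite{BGG09}.

The growth of $R_n$ has been found for many particular classes. It is $\frac{k-1}2\ln n+O_k(1)$ for all distributions over $k$ symbols~\cite{XB00}. It has order $\ln^2n$ for exponential envelopes~\cite{BGG09,Bon11}, and order $n^{1/\alpha}$ for power-law envelopes with exponent $\alpha>1$~\cite{AJOS14}.

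The last result was proved by Poisson sampling, which makes the symbol multiplicities independent at the price of a random block length. To return to a fixed length, one must know how the redundancies at different lengths constrain each other. This leads to an inverse problem: which sequences $R_1,R_2,\ldots$ can occur?

The next two sections review the known constraints and describe our answer.

\section{Block Length and Poisson Sampling: Known Results}

\cite{BGG09} showed that every summable class satisfies
\begin{equation}\label{eq:known}
R_n\le R_{n+1},\qquad R_{n+m}\le R_n+R_m,\qquad R_n=o(n).
\end{equation}

Let $\poi(t)$ be the Poisson distribution with mean $t$, and let $\poi(t,m)\ed e^{-t}t^m/m!$. Drawing $\poi(t)$ many samples from a member of $\cP$ defines a class $\cP^{\poi(t)}$ over finite strings. Grouping the strings by length gives
\begin{equation}\label{eq:poisson}
\tS(t)\ed S(\cP^{\poi(t)})=\sum_{m\ge0}\poi(t,m)S_m,
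\qquad \tR(t)\ed\ln\tS(t).
\end{equation}
Both are non-decreasing in $t$. Poisson sampling was applied to patterns in~\cite{ADO12} and to code design in~\cite{YB14}. For arbitrary classes, \cite[Theorem~14]{AJOS14} proved that
\begin{equation}\label{eq:old_upper}
R_n\le\tR(n)+\ln2.
\end{equation}
The same theorem states that if $n\ge4$ and the redundancy in bits, $B=R_n/\ln2$, is below $n/16$, then
\begin{equation}\label{eq:old_lower}
\tR(n_1)\le R_n
\qquad\text{for }n_1=\lfloor n-3\sqrt{nB}\rfloor.
\end{equation}

Later comparisons for general classes concern \emph{expected} redundancy. \cite{FJOPS15} showed that Poisson sampling at most doubles it, and \cite{BBG16} compared length $n$ with the means $n\pm n^{2/3}$. For Gaussian location models, structural properties of worst-case redundancy were derived from convex geometry in~\cite{Mou23}. We are not aware of an earlier characterization of the attainable sequences $R_n$.

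\section{New Results and Techniques}

Call a non-negative sequence $r_1,r_2,\ldots$ \emph{admissible} if $r_n$ is non-decreasing and $r_n/n$ is non-increasing, and set $r_0\ed0$. The redundancies of every summable class are admissible (Lemma~\ref{lem:admissible}). We prove three converses for an admissible sequence $r$.
\begin{itemize}
\item Finite classes approximate $r$ arbitrarily well over any finite range of lengths (Theorem~\ref{thm:finite}).
\item If $r_n\to\infty$ and $r_n=o(n)$, then one class has $R_n/r_n\to1$ (Theorem~\ref{thm:rate}).
\item If $r_n/\ln n\to\infty$ and $r_n=o(\sqrt n)$, then for every $\epsilon>0$ one class has $|R_n-r_n|\le\epsilon$ for all $n$ (Theorem~\ref{thm:additive}).
\end{itemize}
The last result cannot be extended to order $\sqrt n$. Theorem~\ref{thm:curvature} shows that for each fixed summable class, $R_n$ cannot bend downward sharply at large lengths. As a result, some admissible sequence of order $\sqrt n$ is not within a bounded distance of the redundancies of any class.

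Theorem~\ref{thm:range} gives the best bounds on $\tR(t)$ in terms of $R_n$, for all $n$ and $t$. The table shows what Equations~\eqref{eq:old_upper} and~\eqref{eq:old_lower} become for summable classes.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{p{0.45\textwidth}|p{0.47\textwidth}}
All classes at once (Section~\ref{sec:arbitrary}) & A fixed class, large $n$ (Section~\ref{sec:fixed})\\ \hline
$R_n\le\tR(n)+\ln2$, from~\cite{AJOS14}.\newline The constant $\ln2$ is optimal.
& $R_n\le\tR(n)+o(1)$.\\ \hline
$R_n\ge\tR(n/e)$ if $n\ge2$ and $R_n\le n/2$.\newline The constant $1/e$ is optimal.
& $R_n\ge\tR((1-\gamma)n)$ for each fixed $\gamma\in(0,1)$.\newline No sequence $\gamma_n\to0$ works for every class.
\end{tabular}
\end{center}
In particular Equation~\eqref{eq:old_lower} is false, and one class can violate it infinitely often. Our examples are not envelope classes. Corollary~\ref{cor:repair} restores the inequality with one extra bit, so its asymptotic applications in~\cite{AJOS14} are unaffected.

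The main construction takes a distribution with tiny atoms and lets each member of the class boost a few of them. On a sample without repeats, maximum likelihood gains the same factor whichever symbols appear. A union of such classes therefore has almost exactly the largest of their redundancies. It avoids the usual cost of naming a subclass, and this is what makes the approximation additive. The curvature bound comes from duplicating and deleting the same symbols of a sequence, so that their unknown probabilities cancel.

\section{Preliminary Results}

We record three simple facts about Shtarkov sums. The first strengthens subadditivity. It is a direct application of a classical inequality.

\begin{Lemma}[Per-symbol redundancy]\label{lem:admissible}
For every summable class, $R_1,R_2,\ldots$ is admissible.
\end{Lemma}
\begin{proof}
Monotonicity is in Equation~\eqref{eq:known}. For $x$ of length $n+1$, let $x^{(j)}$ omit its $j$th symbol. Every i.i.d.\ distribution has $P(x)=\prod_jP(x^{(j)})^{1/n}$. The functional Loomis--Whitney inequality, see~\cite{Fin92}, states that $\sum_x\prod_jg(x^{(j)})^{1/n}\le(\sum_yg(y))^{(n+1)/n}$ for every $g\ge0$ on sequences of length $n$. Hence
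\[
S_{n+1}\le\sum_x\prod_{j=1}^{n+1}\hat P(x^{(j)})^{1/n}\le S_n^{(n+1)/n}.\qedhere
\]
\end{proof}

\begin{Lemma}[Finite classes]\label{lem:saturate}
If $\cP$ is finite, then either $S_n=|\cP|$ for all $n\ge1$, or $|\cP|-S_n=e^{-cn+o(n)}$ for some $0<c<\infty$.
\end{Lemma}
\begin{proof}
The difference $|\cP|-S_n=\sum_{x^n}(\sum_PP(x^n)-\max_PP(x^n))$ lies between the maximum and the sum, over pairs $P\ne Q$, of the overlaps $\sum_{x^n}\min\{P(x^n),Q(x^n)\}$. An overlap vanishes if the supports are disjoint. Otherwise it is positive and supermultiplicative in $n$, so it has a finite exponent by Fekete's lemma. The exponent is positive because the overlap is at most $(\sum_x\sqrt{P(x)Q(x)})^n$.
\end{proof}

The next construction extends an example in~\cite[Proposition~6]{BGG09}. Let $\cQ_1,\cQ_2,\ldots$ be classes over disjoint alphabets that exclude the symbol $0$, and let $P_0$ be the point mass at $0$. Their \emph{gluing} with weights $w_j\in(0,1]$ consists of $P_0$ and all distributions $(1-w_j)P_0+w_jQ$ with $Q\in\cQ_j$. Set $g_j(0)\ed0$ and $g_j(k)\ed S(\cQ_j^k)$ for $k\ge1$.

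\begin{Lemma}[Glued classes]\label{lem:glue}
The gluing satisfies
\[
S_n=1+\sum_j\E\,g_j(\bin(n,w_j)),\qquad
\tS(t)=1+\sum_j\E\,g_j(\poi(tw_j)).
\]
\end{Lemma}
\begin{proof}
The all-zero sequence contributes $1$. Any other possible sequence has $k\ge1$ non-zero symbols, all from the alphabet of one $\cQ_j$. For given $j$ and $k$, these sequences contribute $\binom nkw_j^k(1-w_j)^{n-k}S(\cQ_j^k)$. The second identity follows from Equation~\eqref{eq:poisson} and Poisson thinning.
\end{proof}

\section{The Redundancy of Boosted Classes}

Let $\mu$ be a distribution, $A$ a set of symbols, $k\ge0$ an integer, and $\delta\ge0$. The \emph{boosted class} $\cB(\mu,A,k,\delta)$ consists of the distributions
\[
P_T(x)\ed\frac{\mu(x)e^{\delta\mathbf 1[x\in T]}}{Z_T},
\qquad Z_T\ed1+(e^\delta-1)\mu(T),
\]
for all $T\subseteq A$ with $|T|\le k$. For a sequence $x^n$, let $N_A$ be the number of positions whose symbol is in $A$. We compare
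\[
L\ed\sup_T\frac{P_T(x^n)}{\mu(x^n)}
\qquad\text{with}\qquad
G\ed e^{\delta\min\{N_A,k\}}.
\]
Expectations of $L$ and $G$ are under $\mu^n$, so $\E L$ is the Shtarkov sum. The second part of the next lemma uses the counting idea of sample compression~\cite{LW86}.

\begin{Lemma}[Boosted classes]\label{lem:boost}
If $\mu(x)\le\eta$ for all $x\in A$, then
\[
\E|L-G|\le e^{\delta n}(n^2+nke^\delta)\eta.
\]
Furthermore, for every $\mu$ and $A$,
\[
\E L\le e^{\delta k}(n+1)^k.
\]
\end{Lemma}
\begin{proof}
Both $L$ and $G$ lie in $[1,e^{\delta n}]$. Some symbol of $A$ repeats with probability at most $n^2\eta$. If none repeats, the largest number of positions covered by a set $T$ is $\min\{N_A,k\}$. Since $1\le Z_T\le1+ke^\delta\eta$, we then have $G\ge L\ge G(1-nke^\delta\eta)$. This proves the first bound.

Removing from $T$ a symbol absent from $x^n$ cannot decrease $P_T(x^n)$. Therefore
\[
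\hat P(x^n)\le\sum_{I\subseteq\{1,\ldots,n\},\,|I|\le k}P_{A\cap\{x_i:i\in I\}}(x^n).
\]
Fix $I$ and sum its term over the symbols outside $I$. The result is at most $e^{\delta k}\prod_{i\in I}\mu(x_i)$, whose sum over the remaining symbols is $e^{\delta k}$. There are at most $(n+1)^k$ sets $I$.
\end{proof}

Admissible sequences are the discrete version of the quasi-concave functions of interpolation theory~\cite{BK91}. As in that setting, the definition gives
\begin{equation}\label{eq:ramps}
r_n=\max_{s\ge1}\frac{r_s}s\min\{n,s\},
\end{equation}
with the maximum at $s=n$. We use one boosted class for each term.

\begin{Theorem}\label{thm:finite}
For every admissible $r$, integer $H\ge1$, and $\epsilon>0$, some finite class over a finite alphabet has $|R_n-r_n|\le\epsilon$ for all $n\le H$. Hence the closure of the set of vectors $(R_1,\ldots,R_H)$ of summable classes is
\[
\Big\{r\in[0,\infty)^H:\ r_n\le r_{n+1}\le\tfrac{n+1}n\,r_n\text{ for all }n<H\Big\}.
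\]
\end{Theorem}
\begin{proof}
Let $\mu$ be uniform over $A=\{1,\ldots,M\}$, and take
\[
\cP=\bigcup_{s=1}^H\cB(\mu,A,s,r_s/s).
\]
Let $L_s,G_s$ correspond to the $s$th class. For $n\le H$ we have $N_A=n$, so $\max_sG_s=e^{r_n}$ on every sequence by Equation~\eqref{eq:ramps}. Thus
\[
|S_n-e^{r_n}|=\big|\E\max_sL_s-\E\max_sG_s\big|\le\sum_{s=1}^H\E|L_s-G_s|,
\]
which tends to $0$ as $M\to\infty$ by Lemma~\ref{lem:boost}. For the second statement, use Lemma~\ref{lem:admissible}, and extend a vector in the displayed set to an admissible sequence by repeating its last entry.
\end{proof}

\begin{Remark}\label{rem:limit}
Letting $H\to\infty$ and $\epsilon\to0$ gives finite classes along which $R_m\to r_m$ for every $m$. Eventually $S_m\le S_1^m\le e^{(r_1+1)m}$ for all $m$. By dominated convergence, $\tS(t)\to\sum_m\poi(t,m)e^{r_m}$ for every $t$.
\end{Remark}

\section{Poisson Sampling of Arbitrary Classes}\label{sec:arbitrary}

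Among admissible sequences with a given value at $n$, one is pointwise smallest and one is pointwise largest. These determine the extreme values of the Poisson redundancy.

\begin{Theorem}\label{thm:range}
Let $n\ge1$, $t\ge0$, and $N\sim\poi(t)$. Every class with $R_n=\rho<\infty$ satisfies
\[
\E\exp\Big(\frac\rho n\min\{N,n\}\Big)
\le\tS(t)\le
\E\exp\Big(\frac\rho n\max\{N,n\}\,\mathbf 1[N\ge1]\Big).
\]
For every $\rho\ge0$ and either bound, there are finite classes along which $R_n\to\rho$ and $\tS(t)$ tends to that bound.
\end{Theorem}
\begin{proof}
By Lemma~\ref{lem:admissible}, for $m\ge1$,
\[
\frac\rho n\min\{m,n\}\le R_m\le\frac\rho n\max\{m,n\}.
\]
Substituting in Equation~\eqref{eq:poisson} gives the bounds. Both bounding sequences are admissible, so Remark~\ref{rem:limit} applies to them.
\end{proof}

\begin{Corollary}
The constant $\ln2$ in Equation~\eqref{eq:old_upper} cannot be replaced by a smaller absolute constant.
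\end{Corollary}
\begin{proof}
Take $t=n$. As $\rho\to\infty$, the lower bound of Theorem~\ref{thm:range} divided by $e^\rho$ tends to $\Pr(N\ge n)$. This tends to $1/2$ as $n\to\infty$.
\end{proof}

\begin{Corollary}\label{cor:e}
If $n\ge2$ and $R_n\le n/2$, then
\[
\tR(n/e)\le R_n.
\]
Conversely, fix $c>1/e$. For all $n\ge n_0(c)$ and every $\rho>0$, there are finite classes with $R_n$ arbitrarily close to $\rho$ and
\[
\tR(cn)>R_n.
\]
\end{Corollary}
\begin{proof}
The upper bound of Theorem~\ref{thm:range} equals $e^\rho+e^{\rho-t}\Delta$, where
\[
\Delta\ed\sum_{j\ge1}\frac{t^{n+j}}{(n+j)!}\big(e^{\rho j/n}-1\big)-(1-e^{-\rho}).
\]
For $t=n/e$ and $\rho\le n/2$,
\[
\sum_{j\ge1}\frac{t^{n+j}}{(n+j)!}\big(e^{\rho j/n}-1\big)
\stackrel{(a)}{\le}\frac{2\rho/n}{\sqrt{2\pi n}}\sum_{j\ge1}e^{-j}(e^{j/2}-1)
\stackrel{(b)}{\le}\frac12\min\{1,\rho\}\le1-e^{-\rho}.
\]
Here $(a)$ uses $(n+j)!\ge n^j\sqrt{2\pi n}(n/e)^n$ and convexity of the exponential. Step $(b)$ holds since the series is below $1$ and $2\rho/n\le\min\{1,\rho\}$. Hence $\Delta\le0$.

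For $t=cn$, keeping only the term $j=1$ gives
\[
\Delta\ge\rho\left(\frac{(cn)^{n+1}}{n\,(n+1)!}-1\right).
\]
By Stirling's formula this is positive for $n\ge n_0(c)$. The classes of Theorem~\ref{thm:range} complete the proof.
\end{proof}

For a concrete counterexample to Equation~\eqref{eq:old_lower}, start from the uniform distribution over $M$ symbols. Before normalizing, either double the weight of one symbol, or multiply the weights of at most $101$ symbols by $2^{1/100}$. By Lemma~\ref{lem:boost}, as $M\to\infty$, $S_m$ tends to $2$ for $1\le m\le100$ and to $2^{1.01}$ for $m>100$. At $n=100$ the redundancy tends to one bit, so eventually $n_1\ge69$. However,
\[
\tS(69)-S_{100}\to(2^{1.01}-2)\Pr(\poi(69)>100)-e^{-69}>0,
\]
since $\poi(69,101)>10^{-5}$. The proof in~\cite{AJOS14} bounds the contribution of lengths below $n$ by $S_n/2$. In this example it is nearly $S_n$.

An additive constant repairs the inequality, and also permits a larger mean than $n_1$.

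\begin{Corollary}\label{cor:repair}
If $0\le t\le n-R_n/2$, then $\tR(t)\le R_n+\ln2$. The coefficient $1/2$ cannot be lowered, even if $\ln2$ is replaced by a larger absolute constant.
\end{Corollary}
\begin{proof}
With $\rho=R_n$, Theorem~\ref{thm:range} gives
\[
\tS(t)\le e^\rho+\E e^{\rho N/n}=e^\rho+\exp\big(t(e^{\rho/n}-1)\big)\le2e^\rho,
\]
because $(1-x/2)(e^x-1)\le x$ for $x\ge0$. For the second part, apply Remark~\ref{rem:limit} to $r_m=\rho m/n$ with $\rho=n^{2/3}$. At $t=n-c\rho$ with $c<1/2$, the limit of $\tR(t)-R_n$ is $t(e^{\rho/n}-1)-\rho\sim(1/2-c)n^{1/3}$, which is unbounded.
\end{proof}

\section{One Class for All Block Lengths}

The classes of Theorem~\ref{thm:finite} depend on the range of lengths. We now construct one class that follows an entire sequence, first in ratio and then additively, and show where the additive statement ends.

\subsection{Growth Rates}

Together with Lemma~\ref{lem:admissible} and Equation~\eqref{eq:known}, the next theorem characterizes all unbounded growth rates of summable classes to first order.

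\begin{Theorem}\label{thm:rate}
If $r$ is admissible, $r_n\to\infty$, and $r_n=o(n)$, then some summable class has $R_n/r_n\to1$.
\end{Theorem}
\begin{proof}
We first define a class whose redundancy rises linearly and then stops. Let $\nu$ be the distribution of $M$ independent bits, each equal to $1$ with probability $e^{-\delta}$. Let $\cQ(M,\delta)$ consist of the $M$ distributions obtained by conditioning one of the bits to be $1$. The maximum likelihood of $k$ samples is $e^{\delta k}$ times their $\nu$-probability if some bit is $1$ in all of them, and is zero otherwise. Hence
\begin{equation}\label{eq:bits}
S(\cQ(M,\delta)^k)=e^{\delta k}\big(1-(1-e^{-\delta k})^M\big)
\in\big[\tfrac12,1\big]\cdot\min\{M,e^{\delta k}\}.
\end{equation}

Next we thin out Equation~\eqref{eq:ramps}, following the standard discretization of quasi-concave functions~\cite{BK91}. Let $a_s\ed r_s/s$, $\lambda_j\ed(1+1/j)^4$, and $s_1\ed1$. Let $s_{j+1}$ be the least $s$ for which
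\[
r_s\ge\lambda_jr_{s_j}\qquad\text{and}\qquad a_s\le a_{s_j}/\lambda_j.
\]
Write $\rho_j\ed r_{s_j}$ and $\alpha_j\ed a_{s_j}$. Then $\rho_j\ge r_1j^4$, and $j^4\alpha_j$ is non-increasing. Given $n$, define $J$ by $s_J\le n<s_{J+1}$. Then $J\to\infty$ with $n$, and $J^4\le r_n/r_1$.

The integer $s=s_{J+1}-1\ge n$ violates one of the two conditions. If it violates the first, then $\rho_J\ge r_n/\lambda_J$. If it violates the second, then $\alpha_{J+1}\ge\frac n{n+1}a_s\ge\frac n{n+1}a_n/\lambda_J$. So for some $j\in\{J,J+1\}$,
\begin{equation}\label{eq:goodj}
\min\{\rho_j,n\alpha_j\}\ge(1-o(1))r_n.
\end{equation}

Glue the classes $\cQ(\lceil e^{\rho_j}\rceil,\delta_j)$ with
\[
\delta_j\ed r_1/j^2,\qquad w_j\ed\alpha_j/\delta_j\le1/j^2,
\]
and let $N_j\sim\bin(n,w_j)$. For the index in Equation~\eqref{eq:goodj}, $\delta_jN_j$ has mean $n\alpha_j\to\infty$ and variance at most $\delta_jn\alpha_j$. By Chebyshev's inequality it is at least $(1-o(1))n\alpha_j$ with probability at least $1/2$. Lemma~\ref{lem:glue} and Equation~\eqref{eq:bits} give $R_n\ge(1-o(1))r_n$.

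For the upper bound, the terms $j\le J$ in Lemma~\ref{lem:glue} total at most $2Je^{r_n}$. For $j>J$ we have $nw_j\delta_j=n\alpha_j\le r_n$, so the $j$th term is at most
\[
\E[N_je^{\delta_jN_j}]
=nw_je^{\delta_j}\big(1+w_j(e^{\delta_j}-1)\big)^{n-1}
\le nw_j\exp\big(\delta_J+r_ne^{\delta_J}\big).
\]
Finally,
\[
\sum_{j>J}nw_j\le\frac{(J+1)^4n\alpha_{J+1}}{r_1}\sum_{j>J}\frac1{j^2}=O(r_n^2).
\]
Thus $S_n$ is finite and $R_n\le(1+o(1))r_n$.
\end{proof}

\subsection{Additive Approximation}

\begin{Theorem}\label{thm:additive}
Let $r$ be admissible, with $r_n/\ln n\to\infty$ and $r_n/\sqrt n\to0$. For every $\epsilon>0$, some summable class satisfies
\[
|R_n-r_n|\le\epsilon\quad\text{for all }n,
\qquad\text{and}\qquad R_n-r_n\to0.
\]
\end{Theorem}
\begin{proof}
We take one boosted class for each length $s$, all with the same base distribution $\mu$. The $s$th class acts on a tail of $\mu$ that has mass $w_s$ and very small atoms.

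\emph{The construction.}
Let $a_s\ed r_s/s$ and $b_s\ed\sup_{m\ge s}r_m/\sqrt m$. Both are positive and non-increasing, and tend to $0$. Fix $H$ with $b_H\le1\le r_H$. Set $w_s\ed1$ for $s\le H$, and
\[
w_{s+1}\ed\max\Big\{\frac{a_{s+1}}{a_s}w_s,\ b_{s+1}\Big\}\ \ \text{for }s\ge H,
\qquad\delta_s\ed\frac{a_s}{w_s},\qquad k_s\ed\lfloor sw_s\rfloor.
\]
Then $w_s\ge b_s$ for $s\ge H$, and both $w_s$ and $\delta_s$ are non-increasing. Also $w_s\to0$. Otherwise the first entry of the maximum would eventually always be chosen, making $w_s$ proportional to $a_s\to0$. Furthermore,
\begin{equation}\label{eq:params}
r_s-\delta_s\le k_s\delta_s\le r_s\ \ \text{for all }s,
\qquad
\delta_s\le r_s\delta_s=\frac{r_s^2}{sw_s}\le b_s\ \ \text{for }s\ge H.
\end{equation}

For each $j\ge H$, let $\mu$ spread the mass $w_j-w_{j+1}$ uniformly over its own finite block of symbols. Let $A_s$ be the union of the blocks with $j\ge s$. These sets are nested, and $\mu(A_s)=w_s$. Given any positive numbers $\eta_s$, large enough blocks ensure that every atom in $A_s$ is at most $\eta_s$, since each block is subject to finitely many requirements. Define
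\[
\cP\ed\bigcup_{s\ge1}\cB(\mu,A_s,k_s,\delta_s),
\]
and let $L_s,G_s$ correspond to the $s$th class at length $n$.

\emph{The choice of atoms.}
We choose the $\eta_s$ so that for all $s$ and $n$,
\begin{equation}\label{eq:atoms}
\E|L_s-G_s|\le2^{-s}b_He^{r_n/2}.
\end{equation}
By the second part of Lemma~\ref{lem:boost}, the left side is at most $2e^{r_s}(n+1)^{k_s}$, whatever the atoms are. Since $r_n/\ln n\to\infty$, Equation~\eqref{eq:atoms} holds for all $n$ beyond a threshold that does not depend on the atoms. By the first part of the lemma, a small enough $\eta_s$ handles the finitely many remaining $n$. Summing over $s$, with $G\ed\sup_sG_s$, gives
\begin{equation}\label{eq:SG}
|S_n-\E G|\le b_He^{r_n/2}.
\end{equation}

\emph{The value of $\E G$.}
Let $Y\ed\delta_nN_{A_n}-r_n$. For $s\le n$ we have $\ln G_s\le r_s\le r_n$. For $s\ge n$ we have $\ln G_s\le\delta_sN_{A_s}\le r_n+Y$. If $n\le H$, then $Y=0$ and $G_n=e^{r_n}$, so $G=e^{r_n}$.

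If $n>H$, then $\ln G_n\ge r_n-|Y|-\delta_n$ by Equation~\eqref{eq:params}, and therefore
\[
1-|Y|-\delta_n\le Ge^{-r_n}\le e^{\max\{Y,0\}}\le1+|Y|e^Y.
\]
Since $N_{A_n}\sim\bin(n,w_n)$, $nw_n\delta_n=r_n$, and $\delta_n\le1$,
\[
\E Y^2\le r_n\delta_n\le b_n,
\qquad
\E e^{2Y}\le\exp\big(nw_n(e^{2\delta_n}-1-2\delta_n)\big)\le e^{5r_n\delta_n}\le e^5.
\]
By Cauchy--Schwarz, $|e^{-r_n}\E G-1|\le13\sqrt{b_n}$. Combining this with Equation~\eqref{eq:SG},
\[
|S_ne^{-r_n}-1|\le b_He^{-r_n/2}+13\sqrt{b_n}\,\mathbf 1[n>H].
\]
The right side tends to $0$ with $n$ and never exceeds $14\sqrt{b_H}$. Taking $H$ large proves the theorem.
\end{proof}

\subsection{The Square-Root Barrier}

By Theorem~\ref{thm:finite}, redundancy can pass abruptly from linear growth to no growth at any given length. The following lower bound limits such corners for a fixed class.

\begin{Theorem}\label{thm:curvature}
For every summable class and $\epsilon>0$, there is a constant $C$ such that for all integers $n\ge1$ and $0\le h\le n/4$,
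\[
R_{n+h}+R_{n-h}-2R_n\ge-\frac{\epsilon h^2+C}n.
\]
\end{Theorem}
\begin{proof}
Take the alphabet to be $\{1,2,\ldots\}$. A \emph{type} is a vector $m$ of symbol multiplicities. Write $|m|\ed\sum_im_i$, $m!\ed\prod_im_i!$, $\binom md\ed\prod_i\binom{m_i}{d_i}$, and
\[
W(m)\ed\frac{|m|!}{m!}\sup_{P\in\cP}\prod_iP(i)^{m_i},
\qquad\text{so that}\qquad S_n=\sum_{|m|=n}W(m).
\]

As in~\cite{BGG09}, we split the alphabet into a finite head and a tail. Let $\beta\ed\min\{\epsilon/7,1/2\}$. Choose $\ell\ge1$ so that $F\ed\sum_{i>\ell}\hat P(i)$ satisfies $2S_1F^\beta\le1/e$. Sequences with more than $\beta n$ tail symbols contribute at most
\[
\sum_{j>\beta n}\binom njF^jS_1^{n-j}\le(2S_1F^\beta)^n\le e^{-n}
\]
to $S_n$. Let $u=u(m)\ed\sum_{i\le\ell}m_i$, and call $m$ \emph{good} if $|m|=n$ and $u\ge(1-\beta)n$. The good types have total weight at least $(1-e^{-n})S_n$.

Consider all pairs $(m,d)$ where $m$ is good and $d\le m$ is a type supported on the head with $|d|=h$. Using the same distribution for $m+d$ and $m-d$ gives
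\begin{equation}\label{eq:cancel}
W(m+d)\,W(m-d)\ge
\frac{\binom{n+h}h}{\binom nh}\cdot\frac{\binom md}{\binom{m+d}d}\,W(m)^2.
\end{equation}
Define
\[
U(m,d)\ed W(m+d)\frac{\binom{m+d}d}{\binom{u+h}h},
\qquad
V(m,d)\ed W(m-d)\frac{\binom md}{\binom{u+\ell-1}h}.
\]
For any type $v$, the coefficients of $z^h$ in $\prod_{i\le\ell}(1+z)^{v_i}$ and $\prod_{i\le\ell}(1-z)^{-v_i-1}$ are
\begin{equation}\label{eq:vandermonde}
\sum_d\binom vd=\binom{u(v)}h,
\qquad
\sum_d\binom{v+d}d=\binom{u(v)+h+\ell-1}h,
\end{equation}
where $d$ ranges over all head types with $|d|=h$. Grouping the pairs by $v=m+d$ shows that $\sum U\le S_{n+h}$. Grouping them by $v=m-d$ shows that $\sum V\le S_{n-h}$. Therefore
\[
\sqrt{S_{n+h}S_{n-h}}
\stackrel{(a)}{\ge}\sum_{m,d}\sqrt{U(m,d)V(m,d)}
\stackrel{(b)}{\ge}\sum_{m\text{ good}}W(m)\sqrt{K(u)},
\]
where $(a)$ is Cauchy--Schwarz, $(b)$ uses Equation~\eqref{eq:cancel} and the first identity in Equation~\eqref{eq:vandermonde}, and
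\[
K(u)\ed\frac{\binom{n+h}h\binom uh^2}{\binom nh\binom{u+h}h\binom{u+\ell-1}h}
=\prod_{j=0}^{h-1}\frac{1+\frac h{n-j}}{\big(1+\frac h{u-j}\big)\big(1+\frac{\ell-1}{u-j}\big)}.
\]
For good types, $u-j\ge n/4$, $n-j\ge3n/4$, and $0\le n-u\le\beta n$. Hence
\[
-\ln K(u)\le\sum_{j=0}^{h-1}\Big(\frac h{u-j}-\frac h{n-j}+\frac\ell{u-j}\Big)
\le\frac{6\beta h^2+4\ell h}n
\le\frac{7\beta h^2+4\ell^2/\beta}n.
\]
Since $2\ln(1-e^{-n})\ge-1/n$, the theorem follows with $C=4\ell^2/\beta+1$.
\end{proof}

\begin{Corollary}
The sequence $r_n\ed\max_{j\ge0}\min\{2^j,n2^{-j}\}$ is admissible and satisfies $\sqrt n/2\le r_n\le\sqrt n$. Yet every class has $\sup_n|R_n-r_n|=\infty$.
\end{Corollary}
\begin{proof}
A maximum of admissible sequences is admissible. Each term is at most $\sqrt n$, and the term with $4^j\le n<4^{j+1}$ is at least $\sqrt n/2$.

Suppose that $|R_n-r_n|\le E$ for all $n$, so that the class is summable. Fix an integer $K>4E+1$. For large $n=4^j$ and $h=K\sqrt n$, we have $r_{n+h}=r_n=\sqrt n$ and $r_{n-h}=\sqrt n-K$. Theorem~\ref{thm:curvature} with $\epsilon=1/K^2$ gives $4E-K\ge-1-C/n$, which fails for large $n$.
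\end{proof}

\begin{Remark}
Thus $o(\sqrt n)$ in Theorem~\ref{thm:additive} cannot be replaced by $O(\sqrt n)$. We do not know how far the condition $r_n/\ln n\to\infty$ can be weakened.
\end{Remark}

\section{Poisson Sampling of a Fixed Class}\label{sec:fixed}

The extremal classes of Section~\ref{sec:arbitrary} change with $n$. For a fixed class, both comparisons improve.

\begin{Theorem}\label{thm:fixed}
Every summable class satisfies the following.
\begin{enumerate}
\item $R_n\le\tR(n)+o(1)$.
\item For each $\gamma\in(0,1)$, $\tR((1-\gamma)n)\le R_n$ for all large $n$.
\end{enumerate}
However, for any $\gamma_n\in[0,1)$ with $\gamma_n\to0$ and any $\omega_n\to\infty$, some summable class has, for infinitely many $n$,
\[
R_n\le\omega_n\qquad\text{and}\qquad\tR((1-\gamma_n)n)>R_n.
\]
\end{Theorem}

Taking $\gamma_n=(n+1)^{-1/3}$ and $\omega_n=\ln n$ gives one class that violates Equation~\eqref{eq:old_lower} infinitely often. We prove the three statements in turn.

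\subsection{Upper Bound}

Fix $K$. By Theorem~\ref{thm:curvature},
\[
S_{n+h}+S_{n-h}\ge2\sqrt{S_{n+h}S_{n-h}}\ge(2-o(1))S_n
\]
uniformly over $h\le K\sqrt n$. Pairing the lengths $n\pm h$ in Equation~\eqref{eq:poisson},
\[
\frac{\tS(n)}{S_n}\ge(2-o(1))\sum_{1\le h\le K\sqrt n}\min\{\poi(n,n+h),\poi(n,n-h)\}.
\]
By Stirling's formula, the right side tends to $\Pr(|Z|\le K)$ for a standard normal $Z$. Letting $K\to\infty$ proves the first statement.\qed

\subsection{Lower Bound}

The counterexamples above rely on $S_n$ being almost flat over a range of lengths. A fixed infinite class cannot be exponentially flat.

\begin{Lemma}[Infinite classes]\label{lem:increment}
If $\cP$ is infinite and summable, then for every $c>0$, $S_{n+2}-S_n\ge e^{-cn}$ for all large $n$.
\end{Lemma}
\begin{proof}
Replace $\cP$ by its $\ell_1$ closure. This does not change the Shtarkov sums, and the closure is compact by summability. For a type $m$, let $\Phi(m)\ed\max_P\sum_im_i\ln P(i)$, and fix a maximizer $P_m$. With $e_i$ denoting the $i$th unit vector,
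\begin{equation}\label{eq:increment}
S_{n+2}-S_n=\sum_{|m|=n}\frac{n!}{m!}\sum_{i,j}\Big(e^{\Phi(m+e_i+e_j)}-e^{\Phi(m)}P_m(i)P_m(j)\Big),
\end{equation}
and all terms are non-negative. The same holds for $S_{n+1}-S_n$ with one added symbol. Suppose that $S_{n+2}-S_n<e^{-cn}$ for infinitely many $n$, and consider only those $n$. We show that $P_m$ then hardly changes with $m$.

By compactness, there are $Q,Q'\in\cP$ whose total variation distance $\tau$ satisfies $0<\tau<1-e^{-c/2}$. Choose a finite set $A$ so large that
\[
\sum_{i\in A}\min\{Q(i),Q'(i)\}>e^{-c/2},\qquad
\sum_{i\in A}\max\{Q(i),Q'(i)\}>1+\frac\tau2,
\]
and $Q(A),Q'(A)>e^{-\tau^2/200}$. Let $\sigma$ be the distribution on $A$ proportional to $\min\{Q,Q'\}$. Round the coordinates of $n\sigma$ and $nQ(\cdot|A)$ up or down to get types $m^0$ and $m^1$ of length $n$. Join them by a path of at most $n$ steps, each changing one symbol, along which every coordinate is monotone.

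Every type $m$ on the path is supported on $A_Q\ed\{i\in A:Q(i)>0\}$ and has $m_i\le e^{c/2}nQ(i)+1$. Let $D$ denote KL divergence. By the standard bound on type probabilities~\cite{CT06}, the probability of $m$ under $Q^n$ is at least
\[
(n+1)^{-|A|}e^{-nD(m/n\|Q)}\ge e^{-cn/2-o(n)}.
\]
Hence $\frac{n!}{m!}e^{\Phi(m+e_i+e_j)}\ge e^{-cn/2-o(n)}$ for $i,j\in A_Q$, while the corresponding term of Equation~\eqref{eq:increment} is below $e^{-cn}$. The same reasoning applies to $S_{n+1}-S_n\le S_{n+2}-S_n$. So for large $n$, both
\[
\Phi(m+e_i+e_j)-\Phi(m)-\ln P_m(i)-\ln P_m(j)
\quad\text{and}\quad
\Phi(m+e_i)-\Phi(m)-\ln P_m(i)
\]
lie in $[0,e^{-cn/3}]$. Subtracting,
\[
\big|\Phi(m+e_i+e_j)-\Phi(m+e_i)-\ln P_m(j)\big|\le e^{-cn/3}.
\]
Consecutive types $m,m'$ satisfy $m+e_i=m'+e_k$ for some $i,k\in A_Q$. Therefore $|\ln P_m(j)-\ln P_{m'}(j)|\le2e^{-cn/3}$, and summing along the path gives $P_{m^0}(j)=(1+o(1))P_{m^1}(j)$ for all $j\in A_Q$.

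For large $n$, $D(m^1/n\|P_{m^1})\le D(m^1/n\|Q)\le\tau^2/200$. Applying Pinsker's inequality twice gives $\|P_{m^1}-Q\|_1\le\tau/5$. Thus
\[
\sum_{j\in A}\big(Q(j)-P_{m^0}(j)\big)^+\le\frac\tau5+o(1).
\]
The same holds for $Q'$, with the same $m^0$. Together these imply $\sum_{j\in A}\max\{Q(j),Q'(j)\}\le1+2\tau/5+o(1)$, contradicting the choice of $A$.
\end{proof}

We now prove the second statement of Theorem~\ref{thm:fixed}. Let $t=(1-\gamma)n$ and $m=\lfloor t\rfloor$. Then $\poi(t,m)=e^{-o(n)}$, and $m+2\le n$ for large $n$.

Suppose that $\cP$ is finite. In the first case of Lemma~\ref{lem:saturate} the claim is immediate. In the second, for large $n$,
\[
|\cP|-\tS(t)\ge\poi(t,m)(|\cP|-S_m)=e^{-c(1-\gamma)n+o(n)}>|\cP|-S_n.
\]

If $\cP$ is infinite, Lemma~\ref{lem:admissible} gives
\[
S_n-\tS(t)\ge\poi(t,m)(S_{m+2}-S_m)-\sum_{k>n}\poi(t,k)e^{kR_n/n}.
\]
The first term is at least $e^{-o(n)}$ by Lemma~\ref{lem:increment}. Multiplying the $k$th summand by $(1-\gamma)^{n-k}\ge1$ and using $R_n=o(n)$ bounds the sum by $\exp(n(\gamma+\ln(1-\gamma))+o(n))$. This is exponentially small, so the difference is eventually positive.\qed

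\subsection{A Single Counterexample}

Let $t_n\ed(1-\gamma_n)n$. We glue finite classes $\cQ_j$ with $S(\cQ_j)\le3$ and weights $w_j\le4^{-j}$, so the result is summable. By Lemma~\ref{lem:glue},
\[
\tS(t_n)-S_n=\sum_jD_j(n),\qquad
D_j(n)\ed\E\,g_j(\poi(t_nw_j))-\E\,g_j(\bin(n,w_j)).
\]
At stage $j$ we choose $w_j$, a length $\ell_j$, and $\cQ_j$, in this order, so that $D_j(\ell_j)$ dominates the sum.

By Lemma~\ref{lem:saturate}, each earlier $g_i(k)$ converges exponentially fast to $|\cQ_i|$. Hence $\sum_{i<j}|D_i(n)|=O(e^{-c_jn})$ for some $c_j>0$. Choose $w=w_j<\min\{c_j,4^{-j}\}$ so small that
\begin{equation}\label{eq:later}
(1+3w_j)^{\ell_i}-1\le2^{-j}e^{-w_i\ell_i}\qquad\text{for all }i<j.
\end{equation}

For a trial length $n$, let $K=\lceil2wn\rceil$. The sequence equal to $1$ at lengths $1,\ldots,K$ and to $1+1/K$ afterwards is admissible. If these were exactly the redundancies of $\cQ_j$, then $D_j(n)$ would equal
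\[
D^*(n)\ed e\big[(1-w)^n-e^{-wt_n}\big]
+e(e^{1/K}-1)\big[\Pr(\poi(wt_n)>K)-\Pr(\bin(n,w)>K)\big].
\]
Since $t_n/n\to1$, Stirling's formula shows that the Poisson tail is at least $e^{-(2\ln2-1)wn-o(n)}$. By Chernoff's bound the binomial tail is at most $e^{-\kappa n}$, where
\[
\kappa=2w\ln2+(1-2w)\ln\frac{1-2w}{1-w}>(2\ln2-1)w.
\]
As $2\ln2-1<1/2$, we get $D^*(n)>e^{-wn/2}$ for all large $n$. Choose $n=\ell_j$, larger than the earlier lengths, so that this holds and also
\[
e^{-wn/2}>e^{-wn}+\sum_{i<j}|D_i(n)|,
\qquad
\omega_n\ge\ln\Big(11+\sum_{i<j}|\cQ_i|\Big).
\]
By Remark~\ref{rem:limit}, some finite class $\cQ_j$ has $S(\cQ_j)\le3$, $S(\cQ_j^{\ell_j})\le9$, and $D_j(\ell_j)>e^{-w_j\ell_j/2}$. This completes stage $j$.

For later stages $i>j$, we have $g_i(0)=0$ and $g_i(k)\le3^k$. Equation~\eqref{eq:later} therefore gives
\[
\sum_{i>j}\E\,g_i(\bin(\ell_j,w_i))\le\sum_{i>j}\big((1+3w_i)^{\ell_j}-1\big)\le e^{-w_j\ell_j}.
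\]
Hence $\sum_iD_i(\ell_j)>0$. Also $S_{\ell_j}\le1+\sum_{i<j}|\cQ_i|+9+1\le e^{\omega_{\ell_j}}$. This completes the proof of Theorem~\ref{thm:fixed}.\qed

\section{A Note on Expected Redundancy}

The failure of Equation~\eqref{eq:old_lower} is specific to the worst case. The expected redundancy $\overline R(\cP)\ed\inf_Q\sup_PD(P\|Q)$ of every summable class satisfies
\[
\overline R(\cP^{\poi(n)})\le\overline R(\cP^n).
\]
This follows from two standard facts. First, by the redundancy-capacity theorem~\cite[Theorem~1]{BGG09}, $\overline R$ is the supremum over priors of the mutual information between the source $\Theta$ and the data. Second, for each prior, $I_m\ed I(\Theta;X^m)$ is concave in $m$, since $I_{m+1}-I_m=I_1-I(X_{m+1};X^m)$ is non-increasing. Under Poisson sampling the mutual information is $\E I_N$ with $N\sim\poi(n)$, and Jensen's inequality bounds it by $I_n$.

Thus expected redundancy allows the full mean $n$, while by Corollary~\ref{cor:e} worst-case redundancy allows only $(1/e+o(1))n$ uniformly over classes with $R_n\le n/2$.

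\end{document}
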